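# Admissible errors in Xu's proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which errors preserve the strong convergence of the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)(\mathrm{Id}+\beta_nA)^{-1}x_n+e_n$, where $A$ is a maximal monotone operator with a zero, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We give a condition that exploits cancellation among the errors. It is strictly weaker than the usual norm conditions, and it is sufficient in every Hilbert space when $\inf\beta_n>0$. In finite dimensions we determine all error sequences that work for every such $A$ and every $\beta_n\to\infty$. There are three different answers, for dimension one, two, and at least three. In infinite dimensions our condition is necessary in the same sense if the errors span a finite-dimensional subspace. It is necessary for arbitrary errors if the resolvents are replaced by sequences of firmly nonexpansive maps with a demiclosedness property.

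*Keywords:* Proximal point algorithm, monotone operator, firmly nonexpansive map, nonsummable errors, strong convergence.

*Mathematics Subject Classification:* 47J25, 47H05, 47H09.

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $A:D(A)\subset H\to H$ be a (possibly multivalued) maximal monotone operator. For $\beta>0$ its resolvent $J_\beta=(\mathrm{Id}+\beta A)^{-1}$ is defined on all of $H$ and is firmly nonexpansive, that is,
$$\|J_\beta x-J_\beta y\|^2\le\langle x-y,J_\beta x-J_\beta y\rangle .$$
The fixed points of $J_\beta$ form the closed convex set $F:=A^{-1}(0)$. Standard facts on monotone operators are taken from [2].

**Notation:** $P_F$ is the projection onto $F$, $U$ is the closed unit ball, and "$\rightharpoonup$" stands for weak convergence. An *interval* of indices is a set $[k,l)=\{k,\dots,l-1\}$. For a sequence $\{e_n\}$ and an interval $\Lambda$ we write $e(\Lambda)=\sum_{n\in\Lambda}e_n$.

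If $F\ne\emptyset$, $\inf\beta_n>0$ and $\sum\|e_n\|<\infty$, Rockafellar's algorithm $x_{n+1}=J_{\beta_n}x_n+e_n$ converges weakly to a zero of $A$ [12]. Güler [5] showed that the convergence need not be strong. Kamimura and Takahashi [7] and Xu [16] obtained strong convergence by adding an anchor, as in Halpern's iteration [6]. With an arbitrary anchor $u$, the algorithm reads
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n,\qquad n\ge0. \tag{1}$$
Throughout the paper $\{\alpha_n\}$ is a fixed sequence with
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \textstyle\sum_n\alpha_n=\infty .$$

The papers [7, 16] assume $\beta_n\to\infty$ and summable errors. Boikanyo and Moroşanu [3, Theorem 5] proved that $x_n\to P_Fu$ also for errors in $\ell^p$, $1<p<2$, provided that $\alpha_n\ge\varepsilon\|e_n\|^{2-p}$. (Their two error terms are merged in (1).) In [4] they relaxed this to
$$\textstyle\sum_n\|e_n\|<\infty\qquad\text{or}\qquad\|e_n\|/\alpha_n\to0. \tag{2}$$
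Wang and Cui [14] showed that under (2) it is enough to have $\inf\beta_n>0$; see [1] for the exact iteration in Banach spaces. Other conditions on $\beta_n$ appear in [8], and quantitative results in [11]. Recent work treats nonsummable tolerances for a preconditioned version of (1) [17], and approximate solutions under bounded errors for a Tikhonov scheme [10].

These error criteria depend only on the norms $\|e_n\|$. We ask instead which sequences of *vectors* $e_n$ the algorithm tolerates. Call $\{e_n\}$ **admissible** if (1) converges strongly to $P_Fu$ for every maximal monotone $A$ with $F\neq\emptyset$, all $x_0,u\in H$, and every positive sequence $\beta_n\to\infty$. In other words, the conclusion of [3, Theorem 5] holds.

In Section 2 we introduce three conditions (E1), (E2), (E3). In Section 3 we prove that (E3), which is strictly weaker than (2), gives convergence in every Hilbert space when $\inf\beta_n>0$. Our main result, Theorem 3 in Section 4, identifies the admissible sequences as follows.

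| Setting | Admissible if and only if |
|---|---|
| $\dim H=1$ | (E1) |
| $\dim H=2$ | (E2) |
| $\dim H\ge3$, errors in a finite-dimensional subspace | (E3) |

Section 5 treats sequences of firmly nonexpansive maps in infinite dimensions, and arbitrary $\beta_n>0$ under a stronger error condition.

Condition (E1) is the Kushner–Clark condition [9] from stochastic approximation. In that setting Wang, Chong and Kulkarni [15] related it to a decomposition of the noise and proved it necessary and sufficient under suitable assumptions. We borrow this point of view. For (1), however, (E1) characterizes admissibility only on the line.

## 2 Remarks on errors and boundedness

Put $n_0=0$ and let $n_{j+1}$ be the least integer such that the *block* $I_j=[n_j,n_{j+1})$ satisfies $\alpha(I_j)\ge1$. Then $1\le\alpha(I_j)<2$. For $c_n\ge0$ set $L(c_n)=\limsup_jc(I_j)$. Set also
$$\omega_j=\max_{\Lambda\subset I_j}\|e(\Lambda)\|,\qquad V_j=\max\Big(\sum_i\|e(\Lambda_i)\|^2\Big)^{1/2}.$$
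The second maximum is over families of disjoint intervals $\Lambda_i\subset I_j$, or equivalently over partitions of $I_j$ into intervals. Our conditions are:

**(E1)** $\omega_j\to0$.

**(E2)** $V_j\to0$.

**(E3)** $\omega_j\to0$, and for every $\varepsilon>0$ there is a decomposition
$$e_n=a_n+b_n+w_{n+1}-w_n,\qquad L(\|a_n\|)\le\varepsilon,\quad L(\|w_n\|^2)\le\varepsilon^2,\quad L(\|b_n\|)<\infty, \tag{3}$$
in which all $b_n$ lie in a finite-dimensional subspace, which may depend on $\varepsilon$.

Condition (2) gives $L(\|e_n\|)=0$, and hence (E3) with $b_n=w_n=0$. The $\ell^p$ hypothesis of [3] is included, since it gives $\|e_n\|/\alpha_n\le\varepsilon^{-1}\|e_n\|^{p-1}\to0$.

We shall need a version of Xu's lemma [16] in which the perturbations have signs.

**Lemma 1** *Let $s_n,c_n\in\mathbb R$, $\gamma\ge0$ and $0\le\kappa_n\le1-\alpha_n$. Suppose that $s_{n+1}\le\kappa_ns_n+\gamma\alpha_n+c_n$ for all large $n$, and put $\Gamma_j=\max_{\Lambda\subset I_j}|c(\Lambda)|$. Then, for large $j$,*
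$$\max_{n_j\le k\le n_{j+1}}s_k\le s_{n_j}^++2\gamma+\Gamma_j,\qquad s_{n_{j+1}}\le\tfrac12s_{n_j}^++2\gamma+\Gamma_j .$$
*In particular, $\Gamma_j\to0$ implies $\limsup s_n\le6\gamma$.*

**Proof:** Iterate the inequality from $n_j$ to $k$. The weights $\prod_{n<i<k}\kappa_i$ of the terms $c_n$ are nonnegative and increase to $1$ with $n$. So the weighted sum is a convex combination of the sums $c([n,k))$. For $k=n_{j+1}$, the coefficient of $s_{n_j}$ is at most $\exp(-\alpha(I_j))\le\frac12$. ∎

It is convenient to work with a more general iteration.

**Algorithm 1** Let $T_n:H\to H$ be firmly nonexpansive maps whose set $F$ of common fixed points is nonempty.

Step 1. Take $x_0,u\in H$.

Step 2. For $n\ge0$, put $y_n=T_nx_n$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n+e_n$.

For convergence we shall assume the demiclosedness property

**(Z)** if $m_k\to\infty$, $z_k\rightharpoonup z$ and $z_k-T_{m_k}z_k\to0$, then $z\in F$.

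It holds for $T_n=J_{\beta_n}$ when $\inf\beta_n>0$, because $(z-J_\beta z)/\beta\in A(J_\beta z)$ and $A$ is demiclosed.

Fix $p\in F$ and put $v_n=x_n-y_n$, $s_n=\|x_n-p\|^2$ and $c_n=2\langle e_n,x_{n+1}-p\rangle$. Firm nonexpansiveness gives $\langle v_n,y_n-p\rangle\ge0$, so
$$d_n:=s_n-\|y_n-p\|^2=\|v_n\|^2+2\langle v_n,y_n-p\rangle\ge\|v_n\|^2. \tag{4}$$
Expanding $\|x_{n+1}-p-e_n\|^2$, we obtain
$$\begin{aligned}s_{n+1}+\|e_n\|^2&=\|\alpha_n(u-p)+(1-\alpha_n)(y_n-p)\|^2+c_n\\&\le(1-\alpha_n)(s_n-d_n)+\alpha_n\|u-p\|^2+c_n.\end{aligned} \tag{5}$$
We also have
$$x_{n+1}-x_n=e_n-v_n+\alpha_n(u-y_n). \tag{6}$$
Define
$$R_j=1+\|u-p\|+\max_{n_j\le n\le n_{j+1}}\|x_n-p\|,\qquad D_j=\sum_{n\in I_j}(d_n+\|e_n\|^2),$$
$$S_j=\max_{\Lambda\subset I_j}\Big|\sum_{n\in\Lambda}\langle e_n,x_{n+1}-p\rangle\Big| .$$
We write $d_n(p)$, $D_j(p)$, $S_j(p)$ when the point matters. The letter $C$ denotes constants independent of $j$ and $n$.

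**Proposition 1** *Let $\{x_n\}$ be generated by Algorithm 1 and let $p\in F$.*

(a) *If $S_j\le C(R_j+\sqrt{R_jD_j})$ for large $j$, then $\{x_n\}$ and $\{D_j\}$ are bounded.*

(b) *If (Z) and (E1) hold, $\{x_n\}$ is bounded and $S_j\to0$, then $x_n\to P_Fu$.*

**Proof:** (a) For large $j$ we have $\alpha_n\le\frac12$ on $I_j$, and summing (5) gives $\frac12D_j\le3R_j^2+2S_j$. The hypothesis then yields $D_j\le CR_j^2$, and hence $S_j\le CR_j^{3/2}$.

Apply Lemma 1 to (5). Its first estimate gives $R_j^2\le C(1+s_{n_j}+R_j^{3/2})$, so $R_j^2\le C(1+s_{n_j})$. Its second estimate now gives
$$s_{n_{j+1}}\le\tfrac12s_{n_j}+C(1+s_{n_j})^{3/4}.$$
Thus $\{s_{n_j}\}$ is bounded, and so are $\{R_j\}$ and $\{D_j\}$.

(b) Let $q=P_Fu$. Since $S_j(q)\le S_j(p)+\|p-q\|\omega_j$, we may take $p=q$.

Fix $\delta>0$. There is $\tau>0$ such that $\langle u-q,y_n-q\rangle\le\delta$ whenever $n\ge1/\tau$ and $\|v_n\|\le\tau$. Otherwise (Z) would give a weak cluster point $z\in F$ with $\langle u-q,z-q\rangle\ge\delta$, which is impossible. If instead $\|v_n\|>\tau$ and $n$ is large, then $2\alpha_n\langle u-q,y_n-q\rangle\le\tau^2\le d_n$. So for all large $n$ the equality in (5) yields
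$$\begin{aligned}s_{n+1}&\le(1-\alpha_n)\big(s_n-d_n+2\alpha_n\langle u-q,y_n-q\rangle\big)+\alpha_n^2\|u-q\|^2+c_n\\&\le(1-\alpha_n)s_n+3\delta\alpha_n+c_n .\end{aligned}$$
By Lemma 1, $\limsup s_n\le18\delta$, and $\delta$ is arbitrary. ∎

## 3 Convergence of Xu's algorithm

The first theorem contains [3, Theorem 5] and the convergence result under (2) and $\inf\beta_n>0$.

**Theorem 1** *Assume (E3) and (Z). Then Algorithm 1 converges strongly to $P_Fu$. In particular, under (E3), the sequence (1) converges strongly to $P_Fu$ whenever $A$ is maximal monotone, $F\ne\emptyset$ and $\inf\beta_n>0$.*

**Proof:** Let $q=P_Fu$.

*Step 1: Boundedness.* Fix $p\in F$ and take (3) with $\varepsilon=1$. Summation by parts gives
$$\sum_{n=k}^{l-1}\langle w_{n+1}-w_n,x_{n+1}-p\rangle=\langle w_l,x_l-p\rangle-\langle w_k,x_k-p\rangle-\sum_{n=k}^{l-1}\langle w_n,x_{n+1}-x_n\rangle. \tag{7}$$
By (4) and (6), $\sum_{I_j}\|x_{n+1}-x_n\|^2\le3D_j+6R_j^2$. Hence (3), (7) and the Cauchy–Schwarz inequality give $S_j\le C(R_j+\sqrt{D_j})$.

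By Proposition 1(a), $\{D_j(p)\}$ is bounded for every $p\in F$, and there is $M$ with
$$\|x_n-q\|\le M,\qquad\sum_{n\in I_j}\|x_{n+1}-x_n\|^2\le M^2\qquad\text{for all }n,j. \tag{8}$$

*Step 2: Oscillation in a fixed direction.* We claim that every $h\in H$ has the following property. For each $\delta>0$ there is $N$ such that every sufficiently late block splits into at most $N$ intervals, on each of which $n\mapsto\langle x_{n+1},h\rangle$ oscillates by at most $\delta$.

The vectors with this property form a closed linear subspace, by common refinement of partitions and the boundedness of $\{x_n\}$. It therefore suffices to treat $h\in F-q$ and $h\perp F-q$.

Let $h=p-q$ with $p\in F$. By (4), $2\langle v_n,h\rangle=d_n(q)-d_n(p)$. Step 1 and (6) give
$$\langle x_{n+1}-x_n,h\rangle=\langle e_n,h\rangle+\gamma_n,\qquad L(|\gamma_n|)<\infty.$$
Split $I_j$ according to the integer part of $\frac2\delta\sum_{n_j\le k\le n}|\gamma_k|$. The number of pieces is bounded. The oscillation on each is at most $\delta/2+\|h\|\omega_j$, which is at most $\delta$ for large $j$.

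Let $h\perp F-q$. By (Z) there is $\tau>0$ such that $|\langle x_n-q,h\rangle|\le\delta/2$ whenever $n\ge1/\tau$ and $\|v_n\|\le\tau$. At most $1+D_j(q)/\tau^2$ indices $n\in I_j$ satisfy $\|v_{n+1}\|>\tau$. Take as pieces these singletons and the intervals that remain. The claim follows.

*Step 3: $S_j(q)\to0$.* Fix $\varepsilon>0$ and a decomposition (3), with $b_n$ in a finite-dimensional subspace $E$. For some $K>0$ and all large $j$,
$$\sum_{I_j}\|a_n\|\le2\varepsilon,\qquad\sum_{I_j}\|w_n\|^2\le4\varepsilon^2,\qquad\sum_{I_j}\|b_n\|\le K .$$
Apply Step 2 to an orthonormal basis of $E$. We get $N$ such that, for large $j$, every interval $\Lambda\subset I_j$ splits into at most $N$ intervals on which $P_Ex_{n+1}$ oscillates by at most $\varepsilon/K$.

Call $n\in I_j$ exceptional if $\max\{\|w_n\|,\|w_{n+1}\|\}>\varepsilon/N$. There are at most $8N^2+1$ such indices. Delete exceptional indices from both ends of each piece until it is empty or begins and ends with nonexceptional ones. Each deleted index contributes at most $M\omega_j$ in absolute value to $\sum_\Lambda\langle e_n,x_{n+1}-q\rangle$.

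On a remaining piece $\Lambda'=[k,l)$ we have $\|w_k\|,\|w_l\|\le\varepsilon/N$. Comparing $x_{n+1}$ with $x_{k+1}$, and using (3), we get
$$\Big|\sum_{\Lambda'}\langle b_n,x_{n+1}-q\rangle\Big|\le\frac\varepsilon K\sum_{\Lambda'}\|b_n\|+M\|b(\Lambda')\|,\qquad\|b(\Lambda')\|\le\omega_j+\sum_{\Lambda'}\|a_n\|+\frac{2\varepsilon}N .$$
Together with (7), this gives
$$\Big|\sum_{\Lambda'}\langle e_n,x_{n+1}-q\rangle\Big|\le M\omega_j+\frac{4M\varepsilon}N+\sum_{\Lambda'}\Big(\frac\varepsilon K\|b_n\|+2M\|a_n\|+\|w_n\|\|x_{n+1}-x_n\|\Big).$$
Summing over the pieces and using (8), we find
$$S_j(q)\le(1+10M)\varepsilon+(8N^2+N+1)M\omega_j .$$
The constant $M$ does not depend on $\varepsilon$. Letting $j\to\infty$ and then $\varepsilon\to0$ gives $S_j(q)\to0$, and Proposition 1(b) completes the proof. ∎

In dimensions one and two, less is needed. For the plane we use a scalar estimate.

**Lemma 2** *Let real numbers satisfy $r_{n+1}=r_n+f_n+h_n$ for $n$ in an interval $\Lambda$. Let $V^2=\max\sum_if(\Lambda_i)^2$, over families of disjoint subintervals of $\Lambda$, and put*
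$$Q^2=V^2+\max_\Lambda r_n^2+\sum_\Lambda(|h_nr_n|+h_n^2).$$
*Then $|\sum_\Lambda f_nr_{n+1}|\le CVQ$ with an absolute constant $C$.*

**Proof:** Cut $\Lambda$ from left to right into pieces $[k,l)$. Given $k$, let $l>k$ be the first index with
$$|f([k,l))|+\sum_{k\le n<l}|h_n|\ge|r_k|/2.$$
If there is none, take the rest of $\Lambda$ as the last piece.

On a piece, let $\eta=\sum|h_n|$ and let $\omega$ be the maximum of $|f(\Lambda')|$ over its subintervals. By the choice of $l$, we have $|r_n|\ge|r_k|/2$ for $k\le n<l$, and
$$|r_k|\eta\le2\sum|h_nr_n|,\qquad\eta\le|r_k|/2+|h_{l-1}|.$$
On every piece except possibly the last, $|r_k|\le2\omega+2\eta$, whence $r_k^2\le4\omega^2+8\sum|h_nr_n|$. So the sum of $r_k^2+\eta^2$ over all pieces is at most $CQ^2$. Finally,
$$\sum_{n=k}^{l-1}f_nr_{n+1}=r_kf([k,l))+\sum_{n=k}^{l-1}h_nf([n,l))+\frac12f([k,l))^2+\frac12\sum_{n=k}^{l-1}f_n^2 .$$
The first two terms together are at most $\omega(|r_k|+\eta)$ in absolute value. Summing over the pieces and applying the Cauchy–Schwarz inequality gives the bound $CVQ+V^2$. ∎

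**Theorem 2** *Let $A$ be maximal monotone with $F\ne\emptyset$, and let $\beta:=\inf\beta_n>0$. Assume either that $\dim H=1$ and (E1) holds, or that $\dim H=2$ and (E2) holds. Then (1) converges to $P_Fu$.*

**Proof:** *(i) $\dim H=1$.* Let $\{\bar x_n\}$ be generated by (1) without errors. It converges to $P_Fu$ by Theorem 1. Resolvents on the line are nondecreasing and nonexpansive, so
$$x_{n+1}-\bar x_{n+1}=\kappa_n(x_n-\bar x_n)+e_n,\qquad0\le\kappa_n\le1-\alpha_n.$$
Apply Lemma 1 to $\pm(x_n-\bar x_n)$ with $\gamma=0$.

*(ii) $\dim H=2$ and $F=\{q\}$.* Fix $\delta>0$. By firm nonexpansiveness and compactness, there is $\kappa>0$ with $\|J_\beta x-q\|\le\delta-\kappa$ whenever $\|x-q\|=\delta$. Nonexpansiveness then gives $\|J_\beta x-q\|\le\max\{\delta,\|x-q\|-\kappa\}$ for all $x$.

By the resolvent identity, $y_n=J_\beta x_n'$, where $x_n'=\frac\beta{\beta_n}x_n+(1-\frac\beta{\beta_n})y_n$ satisfies $\|x_n'-q\|\le\|x_n-q\|$. Hence
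$$\|x_{n+1}-q\|\le\max\{\delta,\|x_n-q\|-\kappa\}+\alpha_n\|u-q\|+\|e_n\| .$$
The last two terms tend to zero, so $\limsup\|x_n-q\|\le\delta$.

*(iii) $\dim H=2$ and $F$ contains a segment.* Choose the origin and orthonormal coordinates so that $(0,\pm\rho)\in F$ for some $\rho>0$, and take $p=0$. From $\langle v_n,y_n-(0,\pm\rho)\rangle\ge0$ we get
$$\rho|v_n^{(2)}|\le\langle v_n,y_n\rangle\le d_n.$$
(This is the interior-point estimate familiar from reflection problems [13].) Thus $|v_n^{(2)}y_n^{(2)}|\le CR_jd_n$ on $I_j$. The same bound holds for $v_n^{(1)}y_n^{(1)}=\langle v_n,y_n\rangle-v_n^{(2)}y_n^{(2)}$. By (4), $|v_n^{(i)}x_n^{(i)}|\le CR_jd_n$ for $i=1,2$.

Lemma 2, applied to each coordinate of (6), now gives
$$S_j\le CV_j\big(V_j+R_j+\sqrt{R_jD_j}\big).$$
By Proposition 1(a), $R_j$ and $D_j$ are bounded. Hence $S_j\to0$, and Proposition 1(b) applies. ∎

## 4 Necessity of the error conditions

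We use three lemmas. The first is a standard duality argument.

**Lemma 3** *Suppose that (E1) holds and (E3) fails. Then there is $c>0$ with the following property. For every finite-rank orthogonal projection $P$ and every $\delta>0$, there are infinitely many $j$ for which some vectors $z_n$, $n\in I_j$, satisfy*
$$\|z_n\|\le1,\quad\|Pz_n\|\le\delta,\quad\sum_{n_j<n<n_{j+1}}\|z_n-z_{n-1}\|^2\le1,\quad\sum_{n\in I_j}\langle e_n,z_n\rangle>c .$$

**Proof:** Let $c$ be a value of $\varepsilon$ for which the decomposition in (E3) does not exist. Suppose the conclusion fails for some $P$ and $\delta$. Then, for large $j$, the functional $z\mapsto\sum_{I_j}\langle e_n,z_n\rangle$ has norm at most $c$ with respect to
$$\max\Big\{\max\|z_n\|,\ \delta^{-1}\max\|Pz_n\|,\ \Big(\sum\|z_n-z_{n-1}\|^2\Big)^{1/2}\Big\}.$$
Identify $z$ with the triple $(\{z_n\},\{Pz_n\},\{z_n-z_{n-1}\})$ and extend the functional to the product space by the Hahn–Banach theorem. This gives $a_n,w_n\in H$ and $b_n\in P(H)$ such that, for all $z$,
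$$\sum\langle e_n,z_n\rangle=\sum\langle a_n+b_n,z_n\rangle-\sum_{n_j<n<n_{j+1}}\langle w_n,z_n-z_{n-1}\rangle,$$
and $\sum\|a_n\|+\delta\sum\|b_n\|+(\sum\|w_n\|^2)^{1/2}\le c$.

Put $w_{n_j}=0$ for all $j$, and take $a_n=e_n$, $b_n=w_n=0$ on the finitely many remaining blocks. Then (3) holds with $\varepsilon=c$, a contradiction. ∎

The second lemma replaces a real test sequence by a rotation that always turns the same way. The change of variables in its proof is Kepler's equation.

**Lemma 4** *Let $z_n\in[-1,1]$ and $f_n\in\mathbb C$ for $n\in[k,l)$. There are real numbers $\phi_n$ such that*
$$\tfrac13|z_n-z_{n-1}|\le\phi_n-\phi_{n-1}\le3|z_n-z_{n-1}|\quad(k<n<l),\qquad\Big|\sum f_ne^{i\phi_n}\Big|\ge\frac14\Big|\sum f_nz_n\Big| .$$

**Proof:** Put $G_n(\phi)=\phi+\frac12z_n\sin\phi$, so that $\frac12\le G_n'\le\frac32$. For $s\in\mathbb R$ define $\phi_n=\phi_n(s)$ by
$$G_n(\phi_n)=s+\sum_{k<m\le n}|z_m-z_{m-1}|.$$
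Then $G_n(\phi_n)-G_n(\phi_{n-1})=|z_n-z_{n-1}|-\frac12(z_n-z_{n-1})\sin\phi_{n-1}$, which gives the bounds on the increments for every $s$. Moreover,
$$\frac1{2\pi}\int_0^{2\pi}e^{i\phi_n(s)}\,ds=\frac1{2\pi}\int_0^{2\pi}e^{i\phi}\big(1+\tfrac12z_n\cos\phi\big)\,d\phi=\frac{z_n}4 .$$
So the last inequality holds for some $s$. ∎

The third lemma, proved by a gliding hump argument, lets us test each block with a different operator and with arbitrary positive parameters.

**Lemma 5** *Let $\{e_n\}$ be admissible, $0\in Z\subset H$ and $\varepsilon>0$. There are $\rho>0$ and $j_0$ with the following property. If $B$ is maximal monotone, $Z\subset B^{-1}(0)$, $D(B)\subset Z+\rho U$, $j\ge j_0$ and $\theta_n>0$, then the points*
$$\xi_{n_j}=0,\qquad\xi_{n+1}=(1-\alpha_n)(\mathrm{Id}+\theta_nB)^{-1}\xi_n+e_n\quad(n\in I_j) \tag{9}$$
*all have norm at most $\varepsilon$.*

**Proof:** *Step 1: Regularization.* For such an operator $B$ and $\lambda>0$, put
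$$B^\lambda=(B^{-1}+\lambda\,\mathrm{Id}+\lambda\,\partial\|\cdot\|)^{-1}.$$
The operator in parentheses is maximal monotone by the sum theorem, and it is $\lambda$-strongly monotone. Hence $B^\lambda:H\to H$ is monotone and $\lambda^{-1}$-Lipschitz. It vanishes on $Z+\lambda U$.

Let $x=y+\theta v$ with $v\in By$, and take $g\in\partial\|\cdot\|(v)$. Then $B^\lambda(y+\lambda(v+g))=v$, so $(\mathrm{Id}+\theta B^\lambda)^{-1}$ maps $x+\lambda(v+g)$ to $y+\lambda(v+g)$. Therefore
$$\|(\mathrm{Id}+\theta B^\lambda)^{-1}x-y\|\le2\lambda(\|v\|+1).$$
Since resolvents are nonexpansive, the finitely many points (9) computed with $B^\lambda$, and their resolvent images, converge to those computed with $B$ as $\lambda\to0$.

*Step 2: Selection.* Suppose the lemma is false. By Step 1 we can choose, inductively for $k\ge1$, indices $j_k$ with $j_{k+1}>j_k+1$, parameters $\theta_n>0$ on $I_{j_k}$, and monotone $\lambda_k^{-1}$-Lipschitz maps $B_k:H\to H$ vanishing on $Z+\lambda_kU$, such that:

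- some point of the sequence (9) computed with $B_k$ on $I_{j_k}$ has norm greater than $\varepsilon$;
- the points $\hat\xi_n=(\mathrm{Id}+\theta_nB_k)^{-1}\xi_n$, $n\in I_{j_k}$, satisfy $B_l\hat\xi_n=0$ for all $l<k$.

For the second property, use a counterexample with $\rho<\min_{l<k}\lambda_l$ and take $\lambda_k$ small enough.

*Step 3: A single operator.* Choose $\gamma_k>0$ inductively, so small that $\gamma_k\le2^{-k}\lambda_k$, that $\beta_n:=\theta_n/\gamma_k\ge n+1$ on $I_{j_k}$, and that
$$\gamma_k\sum_{l<k}\sum_{n\in I_{j_l}}\beta_n\|B_k\hat\xi_n\|\le2^{-k}.$$
Put $\beta_n=n+1$ for all other $n$, and let $A=\sum_k\gamma_kB_k$. This map is monotone and Lipschitz on $H$, hence maximal monotone, and $A0=0$. By admissibility, the sequence (1) with $u=x_0=0$ tends to $0$.

For $n\in I_{j_k}$ we have $\hat\xi_n=J_{\beta_n}(\xi_n+r_n)$, where
$$r_n=\beta_n\sum_{l>k}\gamma_lB_l\hat\xi_n,\qquad\sum_{n\in I_{j_k}}\|r_n\|\le2^{-k}.$$
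Thus $\|x_{n+1}-\xi_{n+1}\|\le\|x_n-\xi_n\|+\|r_n\|$. It follows that $\varepsilon<2\sup_{n\ge n_{j_k}}\|x_n\|+2^{-k}$, which is false for large $k$. ∎

We can now prove the main result.

**Theorem 3** *Let $\{e_n\}$ be a sequence in $H$.*

(i) *If $\dim H=1$, it is admissible if and only if (E1) holds.*

(ii) *If $\dim H=2$, it is admissible if and only if (E2) holds.*

(iii) *If $3\le\dim H\le\infty$ and the $e_n$ span a finite-dimensional subspace, it is admissible if and only if (E3) holds.*

**Proof:** Sufficiency follows from Theorems 1 and 2. Let $\{e_n\}$ be admissible.

*Step 1: Reductions.* For $A=0$ and $u=0$ we have $e_n=x_{n+1}-x_n+\alpha_nx_n$ with $x_n\to0$. This gives (E1) and proves (i).

The projection of $\{e_n\}$ onto a closed subspace $H_0$ is admissible in $H_0$, as one sees from the operators $A\times0$ on $H_0\times H_0^\perp$. For errors in a finite-dimensional subspace, (E2) and (E3) can be verified one coordinate at a time. So we may assume that $H=G\times\mathbb R$ and $e_n=(f_n,g_n)$, and it suffices to prove two statements:

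- if $G=\mathbb R$, then $\{f_n\}$ satisfies (E2);
- if $G=\mathbb C$, regarded as a real plane, then $\{\operatorname{Re}f_n\}$ satisfies (E3).

*Step 2: Test operators.* The operators below turn oscillations in $G$ into a drift along the last axis. Fix $\varepsilon\in(0,\frac12)$ and take $\rho,j_0$ from Lemma 5 for $Z=\{0\}\times[-\frac12,\frac12]$. For $0<\eta\le\rho/2$ let
$$K=\{(\zeta,t):\ |t|\le\tfrac12,\ |\zeta|\le\eta(1+t)\}\subset Z+\rho U,$$
and let $N_K$ be its normal cone operator. Put $B=B_0+N_K$, where

- for $G=\mathbb R$, $B_0$ is the gradient of $\zeta^2/(2+2t)$, which is convex and smooth for $t>-1$;
- for $G=\mathbb C$, $B_0(\zeta,t)=(i\zeta,0)$.

In both cases $B$ is maximal monotone and $Z\subset B^{-1}(0)$.

Let $j\ge j_0$ be so large that $\omega_j\le\varepsilon$. Given $\theta_n>0$ for $n_j\le n\le n_{j+1}$, define $\xi_n$ by (9) and put $(\zeta_n,t_n)=(\mathrm{Id}+\theta_nB)^{-1}\xi_n$. These points lie in $K$, have norm at most $\varepsilon$, and start at $(0,0)$. Since $|t_n|<\frac12$, the normal vectors at these points have the form $(\nu_n,-\eta|\nu_n|)$. Thus, for $n\in I_j$,
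$$\begin{aligned}f_n&=(1+\mu_{n+1})\zeta_{n+1}+\nu_{n+1}-(1-\alpha_n)\zeta_n,\\ g_n&=t_{n+1}-\sigma_{n+1}-\eta|\nu_{n+1}|-(1-\alpha_n)t_n.\end{aligned} \tag{10}$$
Here $\mu_n=\theta_n/(1+t_n)$ and $\sigma_n=\theta_n\zeta_n^2/(2(1+t_n)^2)$ if $G=\mathbb R$, while $\mu_n=i\theta_n$ and $\sigma_n=0$ if $G=\mathbb C$. Summing the second equation gives
$$\sum_{n\in I_j}(\sigma_{n+1}+\eta|\nu_{n+1}|)=t_{n_{j+1}}+\sum_{n\in I_j}\alpha_nt_n-g(I_j)\le4\varepsilon. \tag{11}$$

*Step 3: $G=\mathbb R$.* Choose $n_j=m_0<\dots<m_r=n_{j+1}$ to maximize $W_j^2=\sum_kf([m_{k-1},m_k))^2$. Put $\theta_{m_k}=1$, and $\theta_n=1/|I_j|$ for the other indices. Since $\sigma_n\ge\frac29\theta_n\zeta_n^2$, (11) gives $\sum_k\zeta_{m_k}^2\le18\varepsilon$. Since $0<\mu_n\le2\theta_n$, (10) and (11) give
$$|f([m_{k-1},m_k))|\le3|\zeta_{m_k}|+|\zeta_{m_{k-1}}|+\gamma_k,$$
with $\gamma_k\ge0$ and $\sum_k\gamma_k\le4\varepsilon/\eta+4\varepsilon$. Multiply by $|f([m_{k-1},m_k))|$ and sum over $k$:
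$$W_j^2\le4\sqrt{18\varepsilon}\,W_j+(4\varepsilon/\eta+4\varepsilon)\,\omega_j .$$
So $\limsup W_j\le4\sqrt{18\varepsilon}$. As $\varepsilon$ is arbitrary, $\{f_n\}$ satisfies (E2).

*Step 4: $G=\mathbb C$.* Suppose that $\{\operatorname{Re}f_n\}$ fails (E3), and let $c\in(0,1]$ be given by Lemma 3 in the space $\mathbb R$. Put $\lambda=c/72$ and use Step 2 with $\varepsilon=\lambda^2$. With the resulting $\rho$, take $\delta=\frac12\min\{1,\rho\}$ and $\eta=\lambda\delta$.

By Lemma 3 with $P=\mathrm{Id}$, there are arbitrarily late blocks $I_j$ and real $z_n$ with
$$|z_n|\le\delta,\qquad\sum|z_n-z_{n-1}|^2\le1,\qquad\Big|\sum f_nz_n\Big|>c .$$
After shrinking and perturbing the $z_n$ slightly, we may assume that consecutive ones differ. Apply Lemma 4 to $z_n/\delta$. Put $\theta_n=\phi_n-\phi_{n-1}>0$ for $n_j<n<n_{j+1}$; the squares of these numbers sum to at most $9/\delta^2$. Put $\theta_{n_j}=\theta_{n_{j+1}}=1$.

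Multiply the first equation of (10) by $e^{i\phi_n}$ and sum over $I_j$. For $n_j<n<n_{j+1}$, the coefficient of $\zeta_n$ is
$$e^{i\phi_{n-1}}(1+i\theta_n-e^{i\theta_n})+\alpha_ne^{i\phi_n},$$
whose modulus is at most $\theta_n^2/2+\alpha_n$. The coefficient of $\zeta_{n_{j+1}}$ has modulus $\sqrt2$, and $\zeta_{n_j}=0$. Since $|\zeta_n|\le2\eta$, we get
$$\frac c{4\delta}\le\Big|\sum f_ne^{i\phi_n}\Big|\le\sum_{n\in I_j}|\nu_{n+1}|+2\eta\Big(\frac9{2\delta^2}+4\Big).$$
Multiplying by $\eta$ and using (11) gives
$$18\lambda^2\le4\lambda^2+9\lambda^2+8\eta^2\le15\lambda^2,$$
a contradiction. ∎

**Examples:** Let $h$ be a unit vector.

1). Let $\alpha_n=(n+2)^{-r}$ with $0<r\le1$, and let $e_n=(-1)^n(n+2)^{-s}h$ with $s>0$. Condition (2) requires $s>r$. We claim that, when $\dim H\ge2$, these errors are admissible **exactly when $s>r/2$**.

Indeed, take $w_n=-e_n/2$, $a_n=(e_n+e_{n+1})/2$ and $b_n=0$. Then $\sum\|a_n\|<\infty$. If $s>r/2$, then $\|w_n\|^2=o(\alpha_n)$, so (E3) holds. If $s\le r/2$, then $V_j^2\ge\sum_{I_j}\|e_n\|^2\ge1$, so the errors are not admissible in a plane containing $h$. For $r<1$, the admissible range includes errors outside $\ell^2$.

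2). The three classes are different for every $\{\alpha_n\}$. Since $|I_j|\to\infty$, we can choose integers $m=m_j\to\infty$ with $2m^2\le|I_j|$ for large $j$. Let the errors on $I_j$ consist of $2m$ runs of length $m$, with values alternately $m^{-s}h$ and $-m^{-s}h$, followed by zeros. Then
$$\omega_j=m^{1-s},\qquad\sum_{I_j}\|e_n\|=2m^{2-s},\qquad V_j^2=2m^{3-2s}.$$
For the last equality, note that $V_j^2\le\omega_j\sum_{I_j}\|e_n\|$ and that the runs attain this bound. So (E1) holds exactly for $s>1$, and (E2) exactly for $s>3/2$.

Condition (E3) holds exactly for $s\ge2$. If $s\ge2$, take $b_n=e_n$. If $s<2$, put $z_n=\sin(\pi(n-n_j)/m)h$ on the runs and $z_n=0$ elsewhere. Then $\sum_{I_j}\|z_{n+1}-z_n\|^2\le2\pi^2$, so (3) and summation by parts would keep $\sum_{I_j}\langle e_n,z_n\rangle$ bounded. But this sum is asymptotic to $\frac4\pi m^{2-s}$.

## 5 Other maps and other parameters

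For Algorithm 1 in infinite dimensions, (E3) is necessary without any restriction on the span of the errors.

**Theorem 4** *Let $\dim H=\infty$. Algorithm 1 converges strongly to $P_Fu$ for all $x_0,u$ and all $\{T_n\}$ satisfying (Z) if and only if (E3) holds.*

**Proof:** Sufficiency is Theorem 1. Conversely, taking $T_n=\mathrm{Id}$ gives (E1). Suppose that (E3) fails. Apply Lemma 3 in the closed span of the errors, with $\delta=1/k$ and with $P$ the projection onto $\operatorname{span}\{e_0,\dots,e_k\}$. We obtain blocks $I_{j_k}$, with $j_k$ increasing, and vectors $z_n$ that tend weakly to $0$ along their union.

Choose an orthonormal sequence $\{h_k\}$ with $h_k$ orthogonal to $e_n$ and $z_n$ for all $n\in I_{j_k}$. For such $n$ put
$$g_n=\tfrac12z_n+\sqrt{1-\|z_n\|^2/4}\;h_k .$$
These unit vectors tend weakly to $0$, and within a block $\|g_n-g_{n-1}\|\le\|z_n-z_{n-1}\|$. For these $n$ let $T_{n+1}$ be the projection onto $\mathbb Rg_n$, and let all other maps $T_m$ be zero. Then $F=\{0\}$ and (Z) holds. With $u=0$ we therefore have $t_n:=\langle x_{n+1},g_n\rangle\to0$.

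If $n-1$ and $n$ both lie in $I_{j_k}$, then
$$\tfrac12\langle e_n,z_n\rangle=\langle e_n,g_n\rangle=t_n-(1-\alpha_n)\big(1-\tfrac12\|g_n-g_{n-1}\|^2\big)t_{n-1}.$$
Summing gives $c/2\le\omega_{j_k}+5\max_{I_{j_k}}|t_n|\to0$, a contradiction. ∎

If the term $b_n$ is absent, no lower bound on $\beta_n$ is needed to show that the errors are harmless.

**Theorem 5** *Let $A$ be maximal monotone and let $\beta_n>0$ be arbitrary. Suppose that $e_n=a_n+w_{n+1}-w_n$ with $L(\|a_n\|+\|w_n\|^2)=0$. If $\{x_n\}$ and $\{\bar x_n\}$ are generated by (1) with and without errors respectively, then $x_n-\bar x_n\to0$.*

**Proof:** The maps $T_nx=J_{\beta_n}(\bar x_n+x)-J_{\beta_n}\bar x_n$ are firmly nonexpansive and fix $0$. The sequence $\{x_n-\bar x_n\}$ is generated by Algorithm 1 for these maps, with anchor $0$. Step 1 of the proof of Theorem 1 does not use (Z), so this sequence satisfies (8) with $q=0$. Since $w_n\to0$, (7) gives $S_j(0)\to0$. Now apply Lemma 1 to (5) with $\gamma=0$. ∎

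**Remarks:**

1). By Theorem 5, every strong convergence theorem for the error-free form of (1), with $\{\alpha_n\}$ as above, remains valid for these errors. This applies, for instance, whenever $\sum e_n$ converges and $\sum_n\|\sum_{k\ge n}e_k\|^2<\infty$.

2). Necessity in Theorem 3 refers to the class of all sequences $\beta_n\to\infty$. We make no such claim for one prescribed sequence $\{\beta_n\}$.

3). For errors spanning an infinite-dimensional subspace, (E3) implies admissibility by Theorem 1. We have not proved the converse for the resolvents of a single operator; Theorem 4 proves it for the larger class of Algorithm 1.

## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. 220 (2017), 803–816.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

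[3] O. A. Boikanyo and G. Moroşanu, *Modified Rockafellar's algorithms*, Math. Sci. Res. J. 13 (2009), 101–122.

[4] O. A. Boikanyo and G. Moroşanu, *A proximal point algorithm converging strongly for general errors*, Optim. Lett. 4 (2010), 635–641.

[5] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[7] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory 106 (2000), 226–240.

[8] H. Khatibzadeh and S. Ranjbar, *On the strong convergence of Halpern type proximal point algorithm*, J. Optim. Theory Appl. 158 (2013), 385–396.

[9] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

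[10] B. K. Le, B. S. Mordukhovich and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536.

[11] L. Leuştean and P. Pinto, *Quantitative results on a Halpern-type proximal point algorithm*, arXiv:2001.10040.

[12] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877–898.

[13] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J. 9 (1979), 163–177.

[14] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim. 54 (2012), 485–491.

[15] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. Appl. Probab. 28 (1996), 784–801.

[16] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240–256.

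[17] L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, *An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem*, arXiv:2610.05742.
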